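\documentclass[11pt,a4paper]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[numbers]{natbib}
\usepackage[utf8]{inputenc}
\usepackage[page]{appendix}
\usepackage[hmargin=3cm,vmargin={3cm,3.5cm}]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Definition}{Definition}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wM}{\overline{w}}
\newcommand{\wm}{\underline{w}}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1}}

\title{Exact input-output consistency and heavy tails\\ in perfect integrate and fire neurons}
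\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A spike train is consistent for a neuron if the neuron, fed by independent copies of the train, emits a train with the same law. We study this fixed-point problem for stationary trains and a perfect integrate and fire neuron with reset by subtraction. The neuron has unit threshold, finitely many synaptic weights $w_i\in(-1,1)$, at least one of them negative, and the constant current that preserves the firing rate. For $\sum_i w_i^2<1$ and $\gamma>1$ we prove that a consistent train with regularly varying interspike intervals of order $\gamma$ exists if and only if $\sum_{w_i>0}w_i^\gamma\ge1$. In the same regime, irregular firing forces heavy tails: a consistent train has either a spike count variance bounded over all time windows, or interspike intervals of infinite variance. We also find the exact order of the count fluctuations of the trains that we construct. For $\sum_i w_i^2>1$ every consistent train has tight count fluctuations. The case $\sum_i w_i^2=1$ is left open.
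\end{abstract}

\section{Introduction}

A model of a single neuron needs an assumption on the spike trains that reach it. Inside a homogeneous network this assumption is not free, because those trains are produced by neurons of the same kind. The customary Poisson assumption fails this test. An integrate and fire (IF) neuron does not in general fire as a Poisson process, and pooling many of its outputs does not remove the discrepancy \cite{CR,Lindner}.

Lansky, Polito and Sacerdote \cite{LPS} asked how the input of a perfect IF neuron should be described for the output to have the same description. They were motivated by the heavy tails of recorded interspike intervals (ISIs), which have been modelled since \cite{GM}. Their answer is a class of inputs, with regularly varying ISIs of order less than one, that is mapped into itself. In that class the long ISIs of different inputs are fully dependent, so that the output pauses when all its inputs pause together. Three questions remain. Can the whole law of a heavy-tailed train be reproduced, and without common pauses? Are heavy tails one possible choice, or does consistency require them? Is the order of the tail arbitrary, or is it constrained by the neuron?

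The closest work on reproducing more than the tail concerns second-order statistics. Self-consistent power spectra are computed numerically in \cite{DWL}. For sparse networks of perfect integrators, Wieland, Bernardi, Schwalger and Lindner \cite{WBSL} observed that self-consistency gives a linear map for the long-time Fano factor. In our notation the map is multiplication by $\sum_iw_i^2$, where $w_i$ are the synaptic weights in units of the threshold. They concluded that the Fano factor is zero below the critical value $\sum_iw_i^2=1$ and infinite above it. That argument concerns trains whose counts have finite variance. Heavy tails do appear in recent mean-field theories such as \cite{TZCL}, but there they are put into the distribution of the weights, and only the firing rate is required to be self-consistent.

In this paper we answer the three questions for stationary trains of finite rate. The neuron is a perfect integrator with reset by subtraction and finitely many independent inputs. Its weights are smaller than the threshold in modulus, and at least one is inhibitory. Suppose that $\sum_iw_i^2<1$, the regime where second-order theory predicts very regular firing. If the excitatory weights add up to more than one, let $\alpha\in(1,2)$ solve
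\begin{align}\label{alpha}
\sum_{i:\,w_i>0}w_i^\alpha=1 .
\end{align}
For every $\gamma\in(1,\alpha]$ we construct a train whose law is reproduced exactly and whose ISIs are regularly varying of order $\gamma$. Conversely, every train whose law is reproduced either has bounded count variance and ISIs with all moments, or has ISIs with infinite moment of order $\alpha$. If the excitatory weights add up to at most one, only the first alternative occurs. For $\sum_iw_i^2>1$ we show that the count fluctuations of a reproduced train are always tight. To our knowledge, neither the heavy-tailed fixed points nor the role of \eqref{alpha} for ISIs have been described before.

Our problem is a recursive distributional equation \cite{AB} for a point process. Its linear part is the smoothing transform, and we borrow from that theory the characteristic equation, the iteration on a weighted tree and the use of stopping lines \cite{ABM,DL,IM}. Its nonlinear part is the running maximum of queueing theory \cite{Loynes}. The idea of finding a stationary fixed point by a topological argument comes from the work of Mairesse and Prabhakar on queues \cite{MP}. The main difficulty here is to find a compact invariant set of laws on which the firing rate cannot become random and the heavy tail cannot be lost.

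Section \ref{model} describes the model, Section \ref{results} states the results and explains their mechanism, and Section \ref{conc} discusses their limits. Background material and the remaining proofs are in the appendices.

\section{Model description}\label{model}

By a \emph{spike train} we mean a simple stationary point process $N$ on $\mathbb R$ such that $N(0,t]/t\to1$ almost surely. In particular $\EE N(0,t]=t$. Any simple ergodic process of positive finite rate is of this form after a choice of the time unit. We make no renewal assumption and no assumption on higher moments.

Let $\widehat F(x)$ be the long-run fraction of ISIs longer than $x$ in one realization of $N$. The typical ISI $T$ has the Palm distribution $\PP(T>x)=\EE\widehat F(x)$, and $\EE T=1$. We write $\Theta$ for the forward recurrence time, so that $\PP(\Theta>x)=\PP(N(0,x]=0)$.

The receiving neuron has threshold one, a constant current $\mu\in\mathbb R$, and $n$ inputs $N_1,\dots,N_n$ with weights $w_1,\dots,w_n$. The excitatory and inhibitory inputs form the sets $\cE=\{i:w_i>0\}$ and $\cI=\{i:w_i<0\}$. The following hypotheses hold throughout.
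\begin{itemize}
\item[\textbf{H1}:] $N_1,\dots,N_n$ are independent spike trains with a common law;
\item[\textbf{H2}:] $0<|w_i|<1$ for all $i$, and $\cI$ is not empty;
\item[\textbf{H3}:] $\mu+\sum_iw_i=1$.
\end{itemize}
Hypothesis \textbf{H1} describes a feedforward tree and is the usual idealization of a sparse network. Hypothesis \textbf{H3} says that the output has the same rate as the inputs, which is necessary for consistency.

The integrated input $X$ is given by $X(0)=0$ and $X(t)-X(s)=\mu(t-s)+\sum_iw_iN_i(s,t]$ for $s<t$. It has drift one, so its running maximum $M(t)=\sup_{s\le t}X(s)$ is finite. Let $U$ be uniform on $[0,1)$ and independent of the inputs. The output is
\begin{align}\label{out}
N_0(s,t]=\lfloor M(t)+U\rfloor-\lfloor M(s)+U\rfloor .
\end{align}
Indeed, the membrane potential $X+U-\lfloor M+U\rfloor$ integrates the input and is lowered by one whenever it reaches the threshold. For each $t$ the fractional part of $X(t)+U$ is uniform and independent of the inputs, so $N_0$ is jointly stationary with them. It is simple, because no two inputs fire together and $w_i<1$. Since $M(t)/t\to1$, it is a spike train.

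When $w_i=\pm1/b$ for an integer $b\ge2$ and $\mu=0$, this is the random walk neuron of \cite{LPS}, which fires after $b$ net upward steps and returns to its starting level. Then \textbf{H3} reads $b=|\cE|-|\cI|$.

\begin{Definition}
A spike train $N$ is \emph{consistent} if $N_0$ has the law of $N$ whenever the inputs have the law of $N$. It is a \emph{clock} if the family $(N(0,t]-t)_{t>0}$ is tight.
\end{Definition}

A periodic train with stationary jitter is a clock. Clocks retain a periodic component and are not mixing \cite{AGL}. Hence a model of irregular firing has to be sought among the trains that are not clocks.

\section{Input-output consistency}\label{results}

Set $\wM=\max_i|w_i|$, $\wm=\min_i|w_i|$ and
\[
\sigma=\Bigl(\sum_{i=1}^nw_i^2\Bigr)^{1/2},\qquad \alpha=\min\Bigl\{p\ge1:\sum_{i\in\cE}w_i^p\le1\Bigr\}.
\]
Thus $\alpha>1$ exactly when $\sum_{\cE}w_i>1$, and then $\alpha$ solves \eqref{alpha}. Moreover $\sigma<1$ implies $\alpha<2$. Our main result is that heavy-tailed consistent trains exist, and that their tail can be prescribed.

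\begin{Theorem}\label{exist}
Let $\sigma<1<\alpha$. Let $h$ be a regularly varying function of order $\gamma\in(1,\alpha)$ (see Definition \ref{rv}), or let $\gamma=\alpha$ and $h(x)=cx^{-\alpha}$ with $c>0$. Then there is a consistent spike train such that
\[
\PP(T>x)\sim h(x),\qquad x\to\infty .
\]
Moreover $\widehat F(x)/h(x)\to1$ in $L^1$.
\end{Theorem}

The last assertion shows that the tail is seen in a single recording, and is not an effect of averaging over realizations.

The mechanism is the following. A burst of $y$ spikes on an excitatory input produces a burst of about $w_iy$ spikes in the output. If bursts larger than $y$ occur at rate $y^{-p}$ on each input, they occur at rate $y^{-p}\sum_\cE w_i^p$ in the output, and this selects $p=\alpha$. The same burst on an inhibitory input produces a silence of length about $|w_i|y$. So bursts are passed on by excitation, and inhibition turns them into long ISIs anew in each neuron. The orders $\gamma<\alpha$ come from bursts of heavy-tailed duration.

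The next proposition is a pathwise form of this picture, and is used in most of the proofs. For a train $N$ and a function $f$ on $[0,\infty)$ put
\[
D(s)=N(-s,0]-s,\qquad \|f\|_x=\sup_{s\ge0}\frac{|f(s)|}{x+s},\qquad x>0 .
\]
The norm $\|D\|_x$ measures the deviation from regular firing on time scales $x$ and longer, and tends to zero almost surely as $x\to\infty$. We write $D_i$ for the function attached to $N_i$, and
\[
Y=\sum_{i=1}^nw_iD_i,\qquad e_i(x)=\sum_{1\le j\le n,\ j\ne i}\|D_j\|_x,\qquad Q=M-X .
\]
The process $Q$ is stationary. For $i\in\cE$ let $Q^{(i)}$ be the process $Q$ computed with the $i$-th input deleted. It is finite, because the remaining drift is $1-w_i>0$. It is independent of $N_i$, and $Q\le Q^{(i)}$. Since $X(0)-X(-s)=s+Y(s)$, formula \eqref{out} gives
\begin{align}\label{balance}
|D_0(s)-Y(s)-Q(0)+Q(-s)|\le1 .
\end{align}

\begin{Proposition}\label{dom}
Fix $x>0$ and an input $i$, and put $e=e_i(x)$.
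\begin{itemize}
\item[(a)] For all $s\ge0$, we have $D_0(s)\le w_iD_i(s)+2e(x+s)+1$ if $i\in\cE$, and $D_0(s)\le\wM s+2e(x+s)+1$ if $i\in\cI$.
\item[(b)] If $i\in\cE$ and $e\le1-\wM$, then $\|D_0-w_iD_i\|_x\le3e+1/x$ and $Q^{(i)}(0)\le x$.
\item[(c)] If $i\in\cI$, $e\le1-\wM$ and $\|D_i\|_x\le1$, then $Q(0)\le x$.
\end{itemize}
\end{Proposition}

\begin{proof}
We use $|Y(s)-w_iD_i(s)|\le e(x+s)$, and $D_i(s)-D_i(r)\ge-(s-r)$ for $r\le s$. From $M(0)-M(-s)\le\sup_{0\le r\le s}X(-r)-X(-s)$ we get
\[
D_0(s)\le1+2e(x+s)+\sup_{0\le r\le s}\bigl[w_i(D_i(s)-D_i(r))-r\bigr].
\]
The supremum is at most $w_iD_i(s)$ if $i\in\cE$, and at most $|w_i|s$ if $i\in\cI$. This is (a). In case (b),
\[
Q^{(i)}(-s)\le\sup_{s'\ge s}\bigl[-(1-w_i)(s'-s)+e(2x+s+s')\bigr]=2e(x+s),
\]
and the first claim follows from \eqref{balance} and (a). Finally, $Q^{(i)}(0)$ in case (b) and $Q(0)$ in case (c) are both at most $\sup_{s\ge0}[(\wM+e)(x+s)-s]\le x$.
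\end{proof}

We turn to the converse. For $\sigma<1$, a consistent train cannot be irregular without power-law bursts and power-law silences.

\begin{Theorem}\label{dich}
Let $\sigma<1$ and let $N$ be a consistent spike train. Then exactly one of the following holds.
\begin{itemize}
\item[(i)] For every $q\ge1$, $\sup_{t>0}\EE|N(0,t]-t|^q<\infty$ and $\EE T^q<\infty$. In particular $N$ is a clock.
\item[(ii)] $N$ is not a clock, $1<\alpha<2$, $\EE N(0,1]^\alpha=\infty$, and $\liminf_{x\to\infty}x^{\alpha-1}\PP(\Theta>x)>0$. In particular $\EE T^\alpha=\infty$.
\end{itemize}
\end{Theorem}

Above the critical coupling of \cite{WBSL}, even heavy tails do not make irregular firing consistent.

\begin{Theorem}\label{strong}
If $\sigma>1$, every consistent spike train is a clock.
\end{Theorem}

A regularly varying $T$ with $\EE T^\alpha=\infty$ has order at most $\alpha$. So the three theorems give the following criterion.

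\begin{Corollary}\label{cor}
Let $\sigma\ne1$. A consistent spike train that is not a clock exists if and only if $\sum_iw_i^2<1<\sum_\cE w_i$. Given $\gamma>1$, there is such a train with regularly varying ISIs of order $\gamma$ if and only if
\[
\sum_{i=1}^nw_i^2<1\le\sum_{i\in\cE}w_i^\gamma .
\]
For $\sigma<1$, no consistent clock has regularly varying ISIs.
\end{Corollary}

Our last result concerns the spike counts. Their typical fluctuations involve a second exponent, which also depends on the inhibitory weights.

\begin{Theorem}\label{counts}
Let $\sigma<1<\alpha$, let $\beta\in(\alpha,2)$ solve $\sum_{i=1}^n|w_i|^\beta=1$, and let $N$ be a train constructed in the proof of Theorem \ref{exist}. Then
\[
\frac{N(0,t]-t}{t\,\PP(\Theta>t)^{1/\beta}}
\]
is tight as $t\to\infty$. Each of its limit points $Z$ is non-degenerate and has the law of $\sum_iw_iZ_i$, where the $Z_i$ are independent copies of $Z$.
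\end{Theorem}

The fluctuations are therefore of size $t^{1-(\gamma-1)/\beta+o(1)}$. An exponent of this form occurs for renewal reward processes with heavy-tailed rewards \cite{LT}, although here the weights are bounded. If the weights generate a dense multiplicative subgroup of $\mathbb R\setminus\{0\}$, then $Z$ is symmetric $\beta$-stable up to a shift, by \cite[Corollary 2.5]{IM}.

For the random walk neuron, $\sigma<1$ means $n<b^2$, and
\[
\alpha=\frac{\log|\cE|}{\log b},\qquad\beta=\frac{\log n}{\log b}.
\]
For example, take four excitatory inputs, one inhibitory input and $b=3$. The orders $\gamma>1$ that can be reproduced exactly are those with $\gamma\le\log4/\log3\approx1.26$.

\section{Conclusions}\label{conc}

For a perfect integrator with independent inputs and $\sigma\ne1$, irregular self-consistent firing is possible exactly when $\sum_iw_i^2<1<\sum_\cE w_i$, and it always has ISIs of infinite variance. This supports the choice of heavy tails made in \cite{LPS}, in a regime of finite rate and independent inputs that is disjoint from theirs. It also ties the possible orders of the tail to the excitatory weights.

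In \cite{LPS} it is suggested that successive layers might turn a Poisson input into a heavy-tailed one. Our fixed points are not reached in that way. Indeed $\EE N_0(0,1]^2\le\sigma^2\EE N_1(0,1]^2+C$, by \eqref{crude} below. So for $\sigma<1$ a first layer of finite count variance keeps this variance bounded along the layers, and by Theorem \ref{dich} any consistent limit point is a clock.

Several questions are left open. We do not treat $\sigma=1$ or the order $\gamma=1$, and for $\sigma>1$ we do not determine the ISI tails of consistent clocks. The existence proof is topological. It does not show that the trains are unique, ergodic or attracting, although their rate and their ISI tail are self-averaging. Finally, the mechanism needs bursts of arbitrarily high rate and a membrane without leak. With a refractory period or a leak, one can expect at most a finite range of scales on which the power laws hold.

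\begin{appendices}

\section{Mathematical background}

We refer to \cite{BGT} for regular variation, and to \cite{BB,Kal} for stationary point processes and random measures.

\begin{Definition}\label{rv}
A positive measurable function $h$ is \emph{regularly varying of order $\gamma$} if $h(\lambda x)/h(x)\to\lambda^{-\gamma}$ as $x\to\infty$, for every $\lambda>0$. A positive random variable is regularly varying if its survival function is.
\end{Definition}

If $\gamma>0$, such a function is asymptotic to a non-increasing one. If it is locally bounded, Karamata's theorem gives $\int_1^xs^{p-1}h(s)\,ds\sim x^ph(x)/(p-\gamma)$ for $p>\gamma$, and $\int_x^\infty h\sim xh(x)/(\gamma-1)$ for $\gamma>1$.

For an integrable functional $\zeta$ of a stationary system, $\langle\zeta\rangle$ denotes its long-run time average. This is the conditional expectation given the invariant events, and so is a contraction in $L^1$. The Palm inversion formula, applied to the ergodic components of a spike train, gives
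\begin{align}\label{palm}
\langle\one\{N(-x,0]=0\}\rangle=\int_x^\infty\widehat F(y)\,dy,\qquad\PP(\Theta>x)=\int_x^\infty\PP(T>y)\,dy .
\end{align}
For a stationary non-negative sequence $(\zeta_j)$, the maximal ergodic inequality states that $\PP(\sup_m m^{-1}\sum_{j=1}^m\zeta_j>y)\le\EE\zeta_1/y$. It also holds conditionally on the invariant events. If $(W_j)$ is stationary and finite and $W_1-W_0$ is integrable, then $\EE(W_1-W_0)=0$.

Locally finite measures on $\mathbb R$ carry the vague topology, and $m(f)=\int f\,dm$. A \emph{test function} is a non-negative $C^1$ function of compact support. Random measures $m_k$ converge in law to $m$ if $\EE e^{-m_k(f)}\to\EE e^{-m(f)}$ for all test functions. For stationary point processes, convergence in law is equivalent to joint convergence in law of the counts in finitely many intervals. Those of intensity one form a tight family.

The Schauder--Tychonoff theorem states that a continuous map of a non-empty compact convex subset of a Hausdorff locally convex space into itself has a fixed point. The Marcinkiewicz--Zygmund inequality gives $\|\sum_ja_jZ_j\|_{L^q}\le C_q(\sum_ja_j^2)^{1/2}\|Z_1\|_{L^q}$ for $q\ge2$ and centred i.i.d.\ variables $Z_j$.

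Finally, we use the increasing convex function $\psi(z)=e^{-z}-1+z$, $z\ge0$. It satisfies
\begin{align}\label{psi}
\tfrac13\min(z,z^2)\le\psi(z)\le\min(z,\tfrac12z^2),\qquad\psi(z)\ge\tfrac12z^2e^{-z},\qquad\psi'(z)\le\min(1,z).
\end{align}
Since $\psi(y+z)-\psi(y)-\psi(z)=(1-e^{-y})(1-e^{-z})\le yz$, for a constant $z\ge0$ and independent $Z_i\ge0$ we have
\begin{align}\label{psisum}
\EE\psi\Bigl(z+\sum_iZ_i\Bigr)\le\sum_i\EE\psi(Z_i)+\frac12\Bigl(z+\sum_i\EE Z_i\Bigr)^2 .
\end{align}

\section{Proofs}

The letters $c,C$ denote positive constants that may change from line to line. We write $\xi(t)=D(t)/t$, a centred variable bounded below by $-1$. A subscript $0$ refers to the output. Since $M$ increases only through the positive variation of $X$,
\begin{align}\label{crude}
dM\le|\mu|\,dt+\sum_{i\in\cE}w_iN_i,\qquad N_0(0,t]\le1+|\mu|t+\sum_{i\in\cE}w_iN_i(0,t].
\end{align}

For a word $u=u_1\cdots u_k$ in the letters $1,\dots,n$, put $|u|=k$ and $w_u=w_{u_1}\cdots w_{u_k}$. If $N$ is consistent, we may place independent copies of $N$ at the words of a given length, and let the train $N_u$ at each shorter word be the output of a neuron fed by $N_{u1},\dots,N_{un}$, with its own independent $U$. We call this \emph{the tree}. Its trains are jointly stationary, each has the law of $N$, and those at words of equal length are independent.

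We begin with three lemmas.

\begin{Lemma}\label{max}
Let $N$ be a stationary point process of intensity one, and let $\phi\ge0$ be convex and increasing on $[0,\infty)$. For $0<\eta\le1$, $y\ge\eta$ and $x>0$,
\[
\PP(\|D\|_x>y)\le\EE\phi(|\xi(\eta x/2)|)\big/\phi(y/2).
\]
\end{Lemma}

\begin{proof}
Let $t=\eta x/2$. For $mt\le s\le(m+1)t$, monotonicity of the counts gives $|D(s)|\le t+\max(|D(mt)|,|D((m+1)t)|)$. Hence $\|D\|_x\le\eta/2+\sup_{m\ge1}|\xi(mt)|$. Now apply Jensen's inequality and the maximal ergodic inequality.
\end{proof}

The second lemma is a single big jump principle. A large deviation either is inherited from arbitrarily far down the tree along excitatory edges, or requires two deviating inputs at some neuron.

\begin{Lemma}\label{iter}
Let $\sigma<1$. There are constants $\eta_0\in(0,1)$, $x_0$ and $C$, depending only on the weights, with the following property. Let $N$ be consistent, $p\in[\alpha,2)$, $q\ge1$ and $x\ge x_0$. Suppose that
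\[
\limsup_{y\to\infty}y^p\,\PP(\|D\|_x>y)\le A,\qquad\PP(\|D\|_x>y)\le B(\eta_0/y)^q\quad\text{for }y\ge\eta_0 .
\]
Then $\PP(\|D\|_x>y)\le C(Ay^{-p}+B^2y^{-2q})$ for $y\ge1$, and $\PP(Q(0)>x)\le C(A+B^2)$.
\end{Lemma}

\begin{proof}
Let $G=\sup_sD(s)/(x+s)$. For $y\ge1$ the events $\{G>y\}$ and $\{\|D\|_x>y\}$ coincide. Let $e_*=\min_ie_i(x)$. If $e_*>z$, two of the norms $\|D_j\|_x$ exceed $z/n$, so $\PP(e_*>z)\le n^2\PP(\|D\|_x>z/n)^2$. By Proposition \ref{dom}(a),
\begin{align}\label{Grec}
G_0\le\max\Bigl(\wM,\max_{i\in\cE}w_iG_i\Bigr)+2e_*+1/x .
\end{align}
Choose $\tau\in(0,1)$ with $\sum_i|w_i|^{2-2\tau}<1$, and put $d=(1-\wM)(1-\wM^{\,\tau})/2$, $\eta_0=d/(4n)$, $x_0=2/d$. Given $y\ge1$, define $y_\varnothing=y$ and $y_{ui}=y_u-d\,y\,w_u^\tau$ for words in the letters of $\cE$. All these numbers are at least $y(1+\wM)/2>\wM$. Consistency and \eqref{Grec} give
\[
\PP(w_uG>y_u)\le\sum_{i\in\cE}\PP(w_{ui}G>y_{ui})+\PP\bigl(e_*>d\,y\,w_u^{\tau-1}/4\bigr).
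\]
The last term is at most $n^2B^2y^{-2q}w_u^{2-2\tau}$, which is summable over all words. Therefore, for every $k$,
\[
\PP(G>y)\le\sum_{u\in\cE^k}\PP\bigl(G>y/(2w_u)\bigr)+CB^2y^{-2q}.
\]
Since $\sum_\cE w_i^p\le1$, the upper limit of the sum as $k\to\infty$ is at most $4Ay^{-p}$. This is the first claim. By Proposition \ref{dom}(b) and (c), $\PP(Q(0)>x)\le n\PP(\|D\|_x>1)+\PP(e_*>1-\wM)$, which gives the second.
\end{proof}

\begin{Lemma}\label{boot}
Let $\sigma<1$, let $N$ be consistent, and let $p\in[\alpha,2)$ with $p>1$. Let $\ell$ be positive, continuous and regularly varying of order in $(0,2)$. Suppose that $\limsup_{y\to\infty}y^p\PP(\|D\|_x>y)=O(\ell(x))$ as $x\to\infty$. Then, for each $\eps>0$ and all large $x$,
\[
\EE\psi(|\xi(x)|)+\PP(Q(0)>x)\le C\ell(x),\qquad\PP(\|D\|_x>y)\le C_\eps\ell(x)y^{-p}\quad\text{for }y\ge\eps .
\]
\end{Lemma}

\begin{proof}
Put $a(t)=\EE\psi(|\xi(t)|)$. Then $a\le2$, and $a(t)\to0$ by the ergodic theorem. Put $\lambda(x)=\ell(x)+a(\eta_0x/2)^2$. By Lemma \ref{max} with $\phi=\psi$, Lemma \ref{iter} applies with $q=1$ and $B=Ca(\eta_0x/2)$. So for $x\ge x_1$, say,
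\begin{align}\label{lam}
\PP(\|D\|_x>y)\le C\lambda(x)y^{-p}\quad(y\ge1),\qquad\PP(Q(0)>x)\le C\lambda(x).
\end{align}
Fix $t\ge x_1$, and let $\xi=\xi(t)$ and $\xi'=\min(\xi,2)$. Since $\xi\le2\|D\|_t$, we have $\PP(\xi>2)+\EE(\xi-2)_+\le C\lambda(t)$. The variable $\zeta=\xi_0'-\sum_iw_i\xi_i'$ is bounded. By \eqref{balance}, $|\zeta|\le(1+Q(0)+Q(-t))/t$ unless one of $\xi_0,\dots,\xi_n$ exceeds $2$. Hence
\begin{align}\label{zeta}
\EE\zeta^2\le C\Bigl(\lambda(t)+t^{-2}+t^{-2}\int_{x_1}^tx\lambda(x)\,dx\Bigr).
\end{align}
By consistency and independence, $(1-\sigma)^2\operatorname{Var}\xi'\le\EE\zeta^2$. Also $|\EE\xi'|=\EE(\xi-2)_+$ and $\psi(|\xi|)\le\xi'^2+(\xi-2)_+$. So $a(t)$ obeys the bound \eqref{zeta} too.

Let $m=\sup_{1\le t\le t^*}a(t)/\ell(t)$, which is finite. Given $\eps'>0$, there is $x_2$, independent of $t^*$, such that $\lambda(x)\le(1+\eps'm)\ell(x)$ for $x_2\le x\le t^*$. This is because $a\to0$. Karamata's theorem now gives $m\le C_{\eps'}+C\eps'm$, where $C$ does not depend on $\eps'$ and neither constant depends on $t^*$. Taking $\eps'$ small, we get $a=O(\ell)$ and $\lambda=O(\ell)$. The claims follow from \eqref{lam}, and from Lemma \ref{max} for $\eps\le y\le1$.
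\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{exist}}]
Steps 1--5 construct a consistent train with prescribed bursts. Steps 6--9 compute its ISI tail.

\step{Step 1: the bursts and the set $\cK$.}
Put $\omega=\sum_{\cI}|w_i|^\alpha$. If $\gamma=\alpha$ let $L=1$. Otherwise let $L\ge1$ be a random variable with $\PP(L>x)\sim h(x)$. In both cases $\EE L<\infty$. By Karamata's theorem we can choose $\kappa>0$ such that
\[
\rho(x):=\kappa\,\EE\min(1,L/x)^\alpha\sim h(x)/\omega .
\]
Put $\ell(x)=\int_x^\infty\rho$ and $\delta=(\gamma-1)/2$. Then $\ell$ is decreasing and regularly varying of order $\gamma-1$, and $\ell(x)\le Cx^{-\delta}$.

A burst of height $z$ is $z$ times Lebesgue measure on an interval $[a,a+l]$. Let $\nu$ be the measure on bursts given by $\kappa\alpha z^{-\alpha-1}dz\,da\,\PP(L\in dl)$, $z>0$, $a\in\mathbb R$. For integrable $f\ge0$ put
\[
\Lambda(f)=\int\psi(m(f))\,\nu(dm)=\mathrm{const}\cdot\int\EE\Bigl(\int_a^{a+L}f\Bigr)^\alpha da<\infty .
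\]
Then $\Lambda(\theta f)=\theta^\alpha\Lambda(f)$. The quantity $\Lambda_t=\Lambda(\one_{(0,t]})$ is at most $C\EE[(t+L)\min(t,L)^\alpha]$, so
\begin{align}\label{Lt}
\Lambda_t\le Ct^\alpha\quad(t\le1),\qquad\Lambda_t\le Ct^\alpha\ell(t)\quad(t\ge1).
\end{align}
For a point process $N$ write $r(t)=N(0,t]/t$ and
\begin{gather*}
\Psi_t(\theta)=\EE\bigl[(1-\theta)^{N(0,t]}-1+\theta N(0,t]\bigr],\\
\Delta(K,t)=\EE\min(r(t),K)^2-1,\qquad g_f(\theta)=\EE\psi(\theta N(f)).
\end{gather*}
Let $\cK$ be the set of laws of stationary point processes of intensity one, not assumed simple, that satisfy the following.
\begin{itemize}
\item[(K1)] $\Psi_t(\theta)\le\theta^\alpha\Lambda_t+A\theta^2t^2$ for $t>0$ and $0<\theta\le1$.
\item[(K2)] $\Delta(K,t)\le B(\sigma^{2k}+R^{-1/2})$ for all integers $k\ge0$, $R\ge1$ and all reals $K\ge1$, $t>0$ with $KR^k\le(t/R^k)^\delta$.
\item[(K3)] $-B_f\theta^\alpha/\log(1/\theta)\le g_f(\theta)-\theta^\alpha\Lambda(f)\le A_f\theta^2$ for every test function $f$ and $0<\theta\le1/2$.
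\end{itemize}
The constants $A,B,A_f,B_f$ will be chosen large, in this order.

\step{Step 2: $\cK$ is a compact convex set of spike trains.}
By (K1) with $\theta=1$ and \eqref{Lt}, $\EE(N(0,t]-1)_+=o(t)$ as $t\to0$. So $N$ is simple. Since $\EE\psi(\theta N(0,t])=\Psi_t(1-e^{-\theta})+t\psi(\theta)$, (K1) also gives
\begin{align}\label{ui}
\EE\psi(\theta r(t))\le C\theta^\alpha\ell(t)+\Bigl(A+\frac1{2t}\Bigr)\theta^2,\qquad t\ge1,\ \theta>0 .
\end{align}
For $1\le K\le t^\delta$ and $\theta=1/K$ the right side is at most $CK^{-2}$. By \eqref{psi}, (K1) alone therefore implies
\begin{align}\label{apriori}
\EE\min(r(t),K)^2\le C,\qquad\EE(r(t)-K)_+\le C/K,\qquad1\le K\le t^\delta .
\end{align}
We have $\EE(\min(r(t),K)-1)^2=\Delta(K,t)+2\EE(r(t)-K)_+$. Apply (K2) with $K=R=2^k$ and $k=\lfloor c\sqrt{\log t}\rfloor$, where $c$ is small. Together with Lemma \ref{max} this gives, uniformly on $\cK$ and for $t,x\ge1$,
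\begin{align}\label{lln}
\EE|r(t)-1|\le Ce^{-c\sqrt{\log t}},\qquad\PP(\|D\|_x>\eps)\le C_\eps e^{-c\sqrt{\log x}} .
\end{align}
The constants do not depend on $A_f$ or $B_f$. In particular the almost sure limit of $r(t)$ is one, so every element of $\cK$ is a spike train.

The conditions are linear in the law, so $\cK$ is convex. It is tight. By \eqref{ui} and \eqref{psi} the counts in a bounded interval are uniformly integrable on $\cK$. Hence the intensity and (K1)--(K3) pass to weak limits, and $\cK$ is compact.

\step{Step 3: $\cK$ is not empty.}
Let $\nu'$ be the restriction of $\nu$ to heights $z>z_0$, and let $\Xi$ be the sum of a Poisson process of bursts with intensity $\nu'$. Choose $z_0$ so that $\EE\,\Xi(0,1]=1$. Let $N$ be the Cox process directed by $\Xi$, and define $\Lambda'$ from $\nu'$ as $\Lambda$ was defined from $\nu$. From $\EE e^{-\Xi(f)}=\exp(\Lambda'(f)-\int f)$ we obtain
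\[
0\le\EE\psi(\Xi(f))-\Lambda'(f)=\psi\Bigl(\int f-\Lambda'(f)\Bigr)\le\frac12\Bigl(\int f\Bigr)^2 .
\]
Since $\Psi_t(\theta)=\EE\psi(\theta\,\Xi(0,t])$, (K1) holds with $A=1/2$.

For $k=0$, (K2) follows from \eqref{apriori}. For $k\ge1$ we have $KR\le t^\delta$. Use \eqref{ui} with $A=1/2$ and $\theta=1/(K\sqrt R)$, and $\psi(\theta r)\ge\frac12\theta^2\min(r,K)^2e^{-\theta K}$. This gives
\[
1+\Delta(K,t)\le e^{1/\sqrt R}\bigl(1+1/t+CK\sqrt R\,t^{-\delta}\bigr)\le1+CR^{-1/2}.
\]

Finally, $g_f(\theta)=\EE\psi(\Xi(f_\theta))+\int\psi(\theta f)$ with $f_\theta=1-e^{-\theta f}$. Here $\Lambda(f_\theta)=\theta^\alpha\Lambda(f)+O(\theta^{1+\alpha})$. Also $0\le\Lambda(f_\theta)-\Lambda'(f_\theta)\le\theta^2\int_{z\le z_0}m(f)^2\nu(dm)$, and the integral is finite. Thus $g_f(\theta)=\theta^\alpha\Lambda(f)+O(\theta^2)$, and (K3) holds if $A_f$ and $B_f$ are large.

\step{Step 4: the neuron maps $\cK$ into itself.}
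Let the inputs have a law in $\cK$. A superscript $0$ marks the quantities of the output.

\emph{Condition} (K1). Let $\phi$ be the piecewise linear interpolation of $j\mapsto(1-\theta)^j-1+\theta j$, $j=0,1,\dots$, which is convex and non-decreasing. Averaging over $U$ gives $\Psi^0_t(\theta)=\EE\phi(M(t)-M(0))$. By \eqref{crude} and Jensen's inequality this is at most $\EE\phi(Z)$, where $Z$ is the sum of a Poisson variable of mean $|\mu|t$ and of independent thinnings of the $N_i(0,t]$, $i\in\cE$, with retention probabilities $w_i$. For each summand $Z_j$ put $p_j=1-\EE(1-\theta)^{Z_j}\le\theta\EE Z_j$. Then
\[
\EE\phi(Z)-\sum_j\EE\phi(Z_j)=\prod_j(1-p_j)-1+\sum_jp_j\le\sum_{j<j'}p_jp_{j'} .
\]
Hence $\Psi^0_t(\theta)\le\sum_\cE\Psi_t(w_i\theta)+(|\mu|+n)^2\theta^2t^2$. By \eqref{alpha}, (K1) is preserved if $A\ge(|\mu|+n)^2/(1-\sigma^2)$.

\emph{Condition} (K2). For $k=0$ use \eqref{apriori} for the output. Let $k\ge1$, $s=t/R$ and $K'=KR$. Then $K'\le s^\delta$, and $(k-1,R,K',s)$ is admissible in (K2). Split $(0,t]$ into $R$ blocks of length $s$. Let $r_{ij}$ be the count of $N_i$ in block $j$ divided by $s$, and let $\bar r_{ij}=\min(r_{ij},K')$. We have $M(t)-M(0)\le\sup_{0\le t'\le t}X(t')$, and $(0,t']$ consists of complete blocks and at most one partial block. Therefore
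\[
r_0(t)\le\frac1R\sum_j\Bigl|\mu+\sum_iw_i\bar r_{ij}\Bigr|+\frac1R\max_j\Bigl(|\mu|+\sum_i\bar r_{ij}\Bigr)+\frac1t+\frac2R\sum_{i,j}(r_{ij}-K')_+ .
\]
By \eqref{apriori} and $t\ge R$, the second and third terms have $L^2$ norm at most $CR^{-1/2}$. The fourth has mean at most $C/K'$, so its minimum with $K$ has $L^2$ norm at most $(CK/K')^{1/2}\le CR^{-1/2}$. By \textbf{H3}, independence and $\EE\bar r_{ij}=1-O(1/K')$, the first term has second moment at most
\[
\EE\Bigl(\mu+\sum_iw_i\bar r_{i1}\Bigr)^2=1+\sigma^2\Delta(K',s)+O(1/K'),
\]
which is bounded. Minkowski's inequality yields
\[
\Delta^0(K,t)\le\sigma^2\Delta(KR,t/R)+CR^{-1/2},
\]
where $C$ does not depend on $B$. So (K2) is preserved if $B\ge C/(1-\sigma^2)$.

\emph{Condition} (K3). Integration by parts gives $|N_0(f)-\int f\,dM|\le\int|f'|$. By \eqref{crude} and \eqref{psisum}, $g^0_f(\theta)\le\sum_\cE g_f(w_i\theta)+C_f\theta^2$. So the upper bound is preserved if $A_f\ge C_f/(1-\sigma^2)$.

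For the lower bound fix $i\in\cE$, and let $X^{(i)}$ be $X$ with the $i$-th input deleted. Since $\int f\,dM=\int f\,dX-\int f'Q$,
\[
N_0(f)\ge w_iN_i(f)-H_i,\qquad H_i=\int|f'|(1+Q^{(i)})+\Bigl|\int f\,dX^{(i)}\Bigr| ,
\]
and $H_i$ is independent of $N_i$. On an interval containing the support of $f$, the process $Q^{(i)}$ is at most its initial value plus the total variation of $X^{(i)}$, which has bounded mean. Proposition \ref{dom}(b) and \eqref{lln} thus give $\PP(H_i>z)\le C_f(\log z)^{-2}$ for $z>1$.

Put $z_i=\theta w_iN_i(f)$. We use $\max_ia_i\ge\sum_ia_i-\sum_{i<j}\min(a_i,a_j)$ for $a_i\ge0$, and $\min(\psi(z_i),\psi(z_j))\le z_iz_j$. These give
\[
g^0_f(\theta)\ge\sum_{i\in\cE}\EE\psi\bigl((z_i-\theta H_i)_+\bigr)-C_f\theta^2 .
\]
By \eqref{psi}, $\psi((z-z')_+)\ge\psi(z)-zz'$. Restrict the $i$-th expectation to $\{H_i\le\theta^{-(2-\alpha)/2}\}$, and use independence and the upper bound in (K3). We get
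\[
g^0_f(\theta)\ge\sum_{i\in\cE}g_f(w_i\theta)-C_f\theta^\alpha\bigl(\log(1/\theta)\bigr)^{-2},\qquad\theta\le1/2,
\]
where $C_f$ does not depend on $B_f$. The sum is at least $\theta^\alpha\Lambda(f)-B_f\theta^\alpha/\log(1/(\wM\theta))$, and
\[
\frac1{\log(1/\theta)}-\frac1{\log(1/(\wM\theta))}\ge\frac{c}{(\log(1/\theta))^2}.
\]
So the lower bound is preserved if $B_f\ge C_f/c$.

\step{Step 5: continuity and the fixed point.}
Let a sequence of laws converge in $\cK$. By Skorokhod's theorem we may assume that each of the $n$ independent inputs converges vaguely almost surely, and we use a common $U$. Fix $t$, and put $M^S(t)=\sup_{t-S\le s\le t}X(s)$. If $\sum_i\|D_i\|_S\le1/2$, then $X(-s)\le X(0)$ for $s\ge S$. So by stationarity and \eqref{lln}, $\PP(M^S(t)\ne M(t))\to0$ as $S\to\infty$, uniformly on $\cK$.

Almost surely the limiting inputs are simple, have no common point, and do not charge $0$, $t$ or $t-S$. Hence the spikes that determine $M^S(t)$ converge one by one and eventually keep their order, and $M^S(t)$ converges. Its limit plus $U$ is almost surely not an integer. By \eqref{out}, the output counts converge in probability. Thus the map from input law to output law is continuous on $\cK$.

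The Schauder--Tychonoff theorem, in the space of finite signed measures with the weak topology, gives a consistent train $N$ with law in $\cK$. We fix it from now on. Lemma \ref{max} with $\eta=1$ and $\phi(z)=\psi(z/y)$, together with \eqref{ui}, gives $\PP(\|D\|_x>y)\le C(\ell(x)y^{-\alpha}+y^{-2})$ for $x\ge2$ and $y\ge1$. So Lemma \ref{boot} applies with $p=\alpha$. In particular, for large $x$,
\begin{align}\label{tail}
\PP(\|D\|_x>y)\le C_\eps\ell(x)y^{-\alpha},\qquad y\ge\eps .
\end{align}

\step{Step 6: a functional that detects silences.}
Fix $0<\eta<(1-\wM)/4$. For a function $f$ with $f(0)=0$ put
\[
J_x(f)=\sup_{s\ge(1+\eta)x}\ \inf_{0\le r\le x}\frac{f(s)-f(r)}{s-r}.
\]
For a measure $m$, $J_x(m)$ means $J_x$ of $s\mapsto m(-s,0]$. The functional is positively homogeneous, it is $(5/\eta)$-Lipschitz for $\|\cdot\|_x$, and $J_x(f)\le\sup_{s\ge x}f(s)/s$.

If $J_x(-Y)>1$, there is $s>x$ with $X(-s)>X(-r)$ for all $r\in[0,x]$, so $N_0(-x,0]=0$. Conversely, if $N_0(-(1+\eta)x,0]=0$, there is $s\ge(1+\eta)x$ with $X(-s)>M(0)-1$, so $J_x(-Y)\ge1-1/(\eta x)$. Let $\chi_-$ be zero on $(-\infty,1]$, one on $[1+\eta,\infty)$ and linear in between, and let $\chi_+(z)=\chi_-(z+2\eta)$. For $x\ge\eta^{-2}$ we have shown that
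\begin{align}\label{sand}
\chi_-(J_x(-Y))\le\one\{N_0(-x,0]=0\},\qquad\one\{N_0(-(1+\eta)x,0]=0\}\le\chi_+(J_x(-Y)).
\end{align}
Below, $\chi$ is either of $\chi_\pm$. It vanishes up to $1-2\eta$, which exceeds both $1/2$ and $\wM+2\eta$.

\step{Step 7: descent along the tree.}
Let $c_0=1/(16n)$ and $0<\eps\le\min(c_0,\eta/4)$. We claim that for large $x$ and all $v\in(0,1]$, with $x'=xv^{-1/2}$,
\begin{align}\label{one}
\EE\Bigl|\chi(vJ_x(D_0))-\sum_{i\in\cE}\chi(vw_iJ_x(D_i))\Bigr|\le Cv^\alpha\ell(x)\bigl[(\eps+1/x)v^{1/2}+C_\eps\ell(x')\bigr],
\end{align}
where $C$ does not depend on $\eps$.

If $\|D_i\|_x\le c_0/v$ for all $i$, every term on the left vanishes. For the first term this holds because $vJ_x(D_0)\le4nc_0+2/x\le1/2$, by Proposition \ref{dom}(a) for any excitatory input. So fix $i$ and consider the event $\{\|D_i\|_x>c_0/v\}$. By \eqref{tail} it has probability at most $Cv^\alpha\ell(x)$. The independent event $\{e_i(x')>\eps\}$ has probability at most $C_\eps\ell(x')$, which accounts for the second term in the bracket.

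Suppose then that $e_i(x')\le\eps$. Since $\|\cdot\|_x\le v^{-1/2}\|\cdot\|_{x'}$, the terms of the sum with index different from $i$ vanish. If $i\in\cI$, Proposition \ref{dom}(a) at scale $x'$ gives $vJ_x(D_0)\le\wM+4\eps+1/x$, so the first term vanishes too. If $i\in\cE$, Proposition \ref{dom}(b) at scale $x'$ gives $v\|D_0-w_iD_i\|_x\le v^{1/2}(3\eps+1/x)$, and we use the Lipschitz property of $\chi\circ J_x$. This proves \eqref{one}.

The same argument with $v=1$ bounds
\[
\EE\Bigl|\chi(J_x(-Y))-\sum_{i\in\cI}\chi(|w_i|J_x(D_i))\Bigr|
\]
by the right side of \eqref{one}. Indeed, when $e_i(x)\le\eps$, we have $\|-Y-|w_i|D_i\|_x\le\eps$ if $i\in\cI$, and $-Y(s)\le\wM s+\eps(x+s)$ if $i\in\cE$.

Let $\cI\cE^k$ be the set of words made of one inhibitory letter followed by $k$ excitatory ones. Then $\sum_{u\in\cI\cE^k}|w_u|^\alpha=\omega$ and $|w_u|\le\wM^{\,k}$. Apply \eqref{one} on the tree with $v=|w_u|$, and sum. The total error is at most $\ell(x)[C(\eps+1/x)+C_\eps x^{-\delta}]$. As $\eps$ is arbitrary,
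\begin{align}\label{tele}
\sup_{k\ge0}\ \EE\Bigl|\chi(J_x(-Y))-\sum_{u\in\cI\cE^k}\chi(|w_u|J_x(D_u))\Bigr|=o(\ell(x)),\qquad x\to\infty .
\end{align}

\step{Step 8: the limit $k\to\infty$.}
Fix $x$. We first show that
\begin{align}\label{deep}
v^{-\alpha}\EE\chi(vJ_x(D))\longrightarrow\int\chi(J_x(m))\,\nu(dm),\qquad v\to0 .
\end{align}
As in \cite{BDM}, we recover regular variation from that of linear functionals. For test functions $f,f_1$,
\[
e^{-m(f)}\bigl(1-e^{-m(f_1)}\bigr)^2=\psi(m(f))-2\psi(m(f+f_1))+\psi(m(f+2f_1)).
\]
So by (K3) the finite measures $v^{-\alpha}(1-e^{-m(f_1)})^2\,\PP(vN\in dm)$ have convergent masses and Laplace functionals. They converge weakly to $(1-e^{-m(f_1)})^2\nu(dm)$.

Let $J_x^S$ be $J_x$ with the supremum restricted to $s\le S$, and take $f_1\ge1$ on $[-S,0]$. The function $\chi(J_x^S(m))$ vanishes when $m(f_1)\le x/2$. It is continuous at every measure without atoms, because vague convergence to such a measure implies locally uniform convergence of distribution functions. Hence $v^{-\alpha}\EE\chi(J^S_x(vN))\to\int\chi(J_x^S)\,d\nu$. For $v\le1/4$, the values $\chi(J_x^S(vN))$ and $\chi(J_x(vN))$ differ only if $\|D\|_S>1/(8v)$, which has probability at most $C\ell(S)v^\alpha$. Let $S\to\infty$, using monotone convergence for the integral. Finally $vJ_x(D)=J_x(vN)-v$, and this shift changes the expectation by $O(v^{1+\alpha})$. This proves \eqref{deep}.

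Next, $\chi(vJ_x(D))\ne0$ implies $N(-jx,0]>jx/(4v)$ for some integer $j\ge1$. The rate of $N$ is one almost surely, so the conditional maximal inequality gives $\langle\chi(vJ_x(D))\rangle\le4v$. Hence $\sum_{u\in\cI\cE^k}\langle\chi(|w_u|J_x(D_u))\rangle$ is a sum of independent non-negative terms bounded by $4\wM^{\,k}$. Its variance is at most $4\wM^{\,k}$ times its mean. By \eqref{deep} it converges in $L^2$ to $\omega\int\chi(J_x)\,d\nu$. Taking time averages in \eqref{tele}, we obtain
\begin{align}\label{avg}
\EE\Bigl|\langle\chi(J_x(-Y))\rangle-\omega\int\chi(J_x)\,d\nu\Bigr|=o(\ell(x)).
\end{align}

\step{Step 9: the tail.}
Let $m$ be Lebesgue measure on $[-a,-a+l]$. If $a\le x$, then $J_x(m)=0$ (take $r=x$). If $a>x$, then $J_x(m)\le\min(1,l/a)$ (take $r=0$), with equality if $a\ge(1+\eta)x$ (take $s=a$). Integrating over the height, $a$ and $l$, we find
\[
y^{-\alpha}\ell((1+\eta)x)\le\nu(J_x>y)\le y^{-\alpha}\ell(x),\qquad y>0 .
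\]
Put $\widehat H(x)=\int_x^\infty\widehat F$. Combine the last display with \eqref{palm}, \eqref{sand} and \eqref{avg}, and let $x\to\infty$ and then $\eta\to0$. Since $\ell$ is regularly varying, $\widehat H(x)/(\omega\ell(x))\to1$ in $L^1$. As $\widehat F$ is non-increasing, for $0<\eps<1$,
\[
\frac{\widehat H(x)-\widehat H((1+\eps)x)}{\eps x}\le\widehat F(x)\le\frac{\widehat H((1-\eps)x)-\widehat H(x)}{\eps x}.
\]
Divide by $h(x)\sim(\gamma-1)\omega\ell(x)/x$, and let $x\to\infty$ and then $\eps\to0$. This gives $\widehat F(x)/h(x)\to1$ in $L^1$, and hence $\PP(T>x)\sim h(x)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{dich}}]
Put $Z=N(0,1]$. We show that (i) holds if $\EE Z^2<\infty$, and that (ii) holds otherwise.

\step{The case $\EE Z^2<\infty$.}
Let $p=\max(\alpha,3/2)$. Lemma \ref{max} with $\phi(z)=z^2$ gives $y^p\PP(\|D\|_x>y)\to0$ as $y\to\infty$, for every $x$. Lemma \ref{boot} with $\ell(x)=x^{-3/2}$ then shows that
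\begin{align}\label{ind}
\PP(\|D\|_x>y)\le C(xy)^{-q}\quad\text{for $y\ge\eta_0$ and large $x$}
\end{align}
holds with $q=3/2$. Suppose that it holds for some $q\ge3/2$, and let $q'=3q/2$. Lemma \ref{iter} with $A=0$ and $B=Cx^{-q}$ shows that $Q(0)$ and every $D(t)$ belong to $L^{q'}$. Iterate \eqref{balance} $k$ times on the tree and use the Marcinkiewicz--Zygmund inequality:
\[
\|D(t)\|_{L^{q'}}\le\Bigl\|\sum_{|u|=k}w_uD_u(t)\Bigr\|_{L^{q'}}+C_k\le C_{q'}\sigma^k\|D(t)\|_{L^{q'}}+C_k ,
\]
where $C_k$ does not depend on $t$. For $k$ large this bounds $\|D(t)\|_{L^{q'}}$ uniformly in $t$. Lemma \ref{max} with $\phi(z)=z^{q'}$ now gives \eqref{ind} with $q'$ in place of $q$. By induction all moments of $D(t)$ are bounded. Since $\PP(\Theta>t)\le\PP(|D(t)|\ge t)$, formula \eqref{palm} shows that $T$ has all moments.

\step{The case $\EE Z^2=\infty$: bursts.}
Let $g(\theta)=\EE\psi(\theta Z)$. By \eqref{crude} and \eqref{psisum}, $g(\theta)\le\sum_\cE g(w_i\theta)+C\theta^2$. So $\tilde g(\theta)=g(\theta)-C\theta^2/(1-\sigma^2)$ satisfies $\tilde g(\theta)\le\sum_\cE\tilde g(w_i\theta)$. Given $\eps\in(0,1)$, iterate this inequality, stopping at the first word with $w_u\le\eps$. The stopped words satisfy $\sum w_u^\alpha\le1$ and $w_u>\wm\eps$, so there are at most $(\wm\eps)^{-\alpha}$ of them. Hence $\tilde g(\theta)\le(\wm\eps)^{-\alpha}g(\eps\theta)$. Since $g(\theta)/\theta^2\to\infty$ as $\theta\to0$, there is $\theta_0$ such that
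\begin{align}\label{low}
g(\eps\theta)\ge c\,\eps^\alpha g(\theta),\qquad\theta\le\theta_0,\ 0<\eps<1 .
\end{align}
In particular $g(\theta)\ge c\theta^\alpha$ for small $\theta$. As $g(\theta)=o(\theta)$, this forces $\alpha>1$. By \eqref{psi},
\[
g(\eps\theta)\le\tfrac32\eps^2g(\theta)+\eps\theta\,\EE[Z;Z>1/\theta].
\]
Compare this with \eqref{low} for a small fixed $\eps$. Since $\alpha<2$, we get
\begin{align}\label{burst}
\EE[Z;Z>z]\ge cz^{1-\alpha}\quad\text{for large }z,
\end{align}
and so $\EE Z^\alpha=\infty$.

\step{Silences.}
Fix $i\in\cI$. There is $K\ge1$ such that, for every $x\ge1$, the event
\[
\Omega_x=\Bigl\{|\mu|(x+s)+\sum_{j\in\cE}N_j(-s,x]\le K|w_i|(x+s)\ \text{ for all }s\ge0\Bigr\}
\]
has probability at least $1/2$. This follows from stationarity and $\sup_{s\ge1}N(-s,0]/s<\infty$. If $\Omega_x$ occurs and $N_i(-s,0]>K(x+s)$ for some $s$, then $X\le X(-s)$ on $[0,x]$, and so $N_0(0,x]=0$.

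We bound the probability of the second event by a queueing form of the reverse maximal inequality (compare \cite{Orn}). Let $\zeta_j=N_i(j-1,j]$ if this count exceeds $2Kx$, and $\zeta_j=0$ otherwise. The sequence $W_j=\sup_{m\ge0}\sum_{j-m<l\le j}(\zeta_l-2K)$ is finite and stationary, and
\[
W_{-1}+\zeta_0-W_0=\min(W_{-1}+\zeta_0,2K)\le2K\,\one\{W_{-1}>0\text{ or }W_0>0\}.
\]
Taking expectations gives $\PP(W_0>0)\ge\EE\zeta_0/(4K)$. On $\{W_0>0\}$ there is $m$ such that $N_i(-m,0]$ exceeds both $2Km$ and $2Kx$, and hence $K(x+m)$. By independence and \eqref{burst},
\begin{align}\label{sil}
\PP(\Theta>x)\ge\EE[Z;Z>2Kx]/(8K)\ge cx^{1-\alpha}\quad\text{for large }x .
\end{align}
By \eqref{palm}, $\EE T^\alpha=\alpha\,\EE\Theta^{\alpha-1}=\infty$.

\step{The train is not a clock.}
Suppose that it is. For $i\in\cE$, \eqref{balance} gives $D_0(t)\ge w_iD_i(t)-H_i$, where $H_i=1+Q^{(i)}(-t)+\sum_{j\ne i}|D_j(t)|$ is independent of $N_i$ and tight in $t$. Choose $\eps>0$ with $(1-\eps)\sum_\cE w_i>1$, and $z$ with $\PP(H_i\le z)\ge1-\eps$ for all $i$ and $t$. The events $\{w_iD_i(t)>z,\ H_i\le z\}$ are disjoint, so
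\[
\EE D(t)_+\ge(1-\eps)\sum_{i\in\cE}\EE(w_iD(t)-z)_+\ge(1-\eps)\Bigl(\sum_{i\in\cE}w_i\Bigr)\EE D(t)_+-nz .
\]
Thus $\EE D(t)_+$ is bounded. But $\EE D(t)_+=\EE D(t)_-\ge t\,\PP(\Theta>t)$, which is unbounded by \eqref{sil}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{strong}}]
By \textbf{H2}, $n\ge2$. Let $\widetilde D(t)$ be the difference of two independent copies of $D(t)$. By \eqref{balance}, it has the law of $\sum_iw_i\widetilde D_i(t)$ plus a remainder that is tight in $t$.

Suppose that $\widetilde D(t)$ is not tight. Then there are $\eps>0$ with $n(1-\eps)^{n-1}>1$, times $t_k$ and numbers $a_k\to\infty$ such that
\[
\PP(|\widetilde D(t_k)|>a_k)\le\eps\le\PP(|\widetilde D(t_k)|\ge a_k).
\]
Along a subsequence, $\widetilde D(t_k)/a_k$ converges in law on the one-point compactification of $\mathbb R$ to some $Z$, with $q=\PP(Z=\infty)\le\eps$ and $\PP(|Z|\ge1)\ge\eps$. A sum escapes to infinity if exactly one of its terms does. So $q\ge nq(1-q)^{n-1}$, which forces $q=0$. Hence $Z$ is real, symmetric and non-degenerate, and has the law of $\sum_iw_iZ_i$. Its characteristic function satisfies $|\varphi(\theta)|\le e^{-c\theta^2}$ near zero. For small $\theta\ne0$,
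\[
|\varphi(\theta)|=\prod_{|u|=j}|\varphi(w_u\theta)|\le\exp(-c\sigma^{2j}\theta^2)\longrightarrow0,\qquad j\to\infty,
\]
which contradicts continuity at zero.

So $\widetilde D(t)$ is tight, and therefore $D(t)-c_t$ is tight, where $c_t$ is a median of $D(t)$. Since $D(2t)$ is a sum of two variables distributed as $D(t)$, we have $|c_{2t}-2c_t|\le C$ for all $t$. Hence $|c_t-2^{-j}c_{2^jt}|\le C$ for all $j$. As $c_s/s\to0$, this gives $|c_t|\le C$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{counts}}]
Let $t$ be large, and write $\xi=\xi(t)$, $\ell=\ell(t)$ and $\varphi(\theta)=\EE e^{\mathrm i\theta\xi}$. Since $\PP(\Theta>t)\sim\omega\ell$, it suffices to study $\ell^{-1/\beta}\xi$. Put $W_p=\sum_i|w_i|^p$, so that $W_1>W_\beta=1>W_{2\beta}$.

By Lemma \ref{boot} and $\EE\xi=0$, we have $|1-\varphi(\theta)|\le C\ell$ for $|\theta|\le1$. The same lemma, \eqref{balance} and Karamata's theorem give $\EE\min(1,|\xi_0-\sum_iw_i\xi_i|)\le C\ell$, since $\gamma-1<1$. Hence
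\begin{align}\label{cf}
\Bigl|\varphi(\theta)-\prod_i\varphi(w_i\theta)\Bigr|\le C\ell\theta,\qquad\theta\ge1 .
\end{align}
So $F(\theta)=|1-\varphi(\theta)|+C\ell\theta/(W_1-1)$ satisfies $F(\theta)\le\sum_iF(|w_i|\theta)$ for $\theta\ge1$. By induction over the ranges $\theta\le\wM^{\,-k}$, starting from $[\wm,1]$,
\begin{align}\label{cfup}
|1-\varphi(\theta)|\le C\ell\theta^\beta,\qquad\theta\ge\wm .
\end{align}
This proves tightness. The equation for the limit points follows from \eqref{balance}, because $t\ell^{1/\beta}\to\infty$.

To prove non-degeneracy, let $q(y)=\liminf_{t\to\infty}\PP(\xi(t)\le-y)/\ell(t)$. Then $q(y)\ge\omega$ for $0<y\le1$. Choose $\eps\in(0,1)$ such that the numbers $v_i=w_i/(1+\eps)$, $i\in\cE$, have sum larger than one, and let $p>1$ solve $\sum_\cE v_i^p=1$. The events $\{v_i\xi_i\le-y,\ e_i(t)\le\eps y/5\}$, $i\in\cE$, are disjoint. By Proposition \ref{dom}(a), each implies $\xi_0\le-y$ for large $t$. Since $e_i(t)\to0$ and is independent of $\xi_i$, we get $q(y)\ge\sum_\cE q(y/v_i)$. By induction, starting from $[\min_iv_i,1]$,
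\begin{align}\label{qy}
q(y)\ge cy^{-p},\qquad0<y\le1 .
\end{align}

Put $\Phi(\theta)=\int_1^2(1-|\varphi(s\theta)|^2)\,ds$. By \eqref{cf} and \eqref{cfup},
\[
\Phi(\theta)\ge\sum_i\Phi(|w_i|\theta)-C\ell\theta-C\ell^2\theta^{2\beta},\qquad\theta\ge1 .
\]
With $C_1=C/(W_1-1)$ and $C_2=C/(1-W_{2\beta})$, the function $\widetilde\Phi(\theta)=\Phi(\theta)-C_1\ell\theta+C_2\ell^2\theta^{2\beta}$ therefore satisfies $\widetilde\Phi(\theta)\ge\sum_i\widetilde\Phi(|w_i|\theta)$ for $\theta\ge1$.

Let $\xi^*$ be an independent copy of $\xi$. For fixed $\theta_1$, all $\theta\ge\theta_1$ and large $t$,
\[
\Phi(\theta)\ge\tfrac12\PP(|\xi-\xi^*|\ge4/\theta_1)\ge\tfrac14\PP(\xi\le-5/\theta_1).
\]
By \eqref{qy} and $p>1$, we can fix $\theta_1$ so large that $\Phi(\theta)\ge2C_1\ell\theta$ on $[\theta_1,\theta_1/\wm]$ for all large $t$. Then $\widetilde\Phi(\theta)\ge c\ell\theta^\beta$ on this interval, and by induction for all $\theta\ge\theta_1$. Consequently
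\[
\liminf_{t\to\infty}\Phi(s\ell^{-1/\beta})\ge cs^\beta-C_2s^{2\beta},
\]
which is positive for small $s>0$. Along a sequence with a degenerate limit, $\Phi(s\ell^{-1/\beta})$ would tend to zero. So no limit point is degenerate.
\end{proof}

\end{appendices}

\end{document}
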